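# The Bayes error for an i.i.d. image under a finite blur can jump in three dimensions but not in two

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image with i.i.d. voxels is convolved with a finitely supported point spread function (psf) and observed in additive white Gaussian noise (AWGN). For dense random system matrices, the error of the Bayes-optimal estimator can jump as the noise level varies. This paper shows that whether a psf can cause such a jump depends on the dimension. In one and two dimensions, for every prior of finite variance, the minimum mean squared error (MMSE) on the infinite lattice is continuous in the noise level. Moreover, sliding-window estimators approach the error of an oracle that knows all distant voxels. In every dimension $d\ge3$, both statements fail for a sufficiently wide discrete Gaussian blur and a specially constructed prior, which has finitely many levels and is not sparse. In this example the optimal voxel error probability jumps from at most $\epsilon$ to at least $1-\epsilon$, where $\epsilon>0$ can be prescribed. The proof is an entropy form of the Peierls argument that needs no symmetry between the two phases.

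## I. Introduction

Molecular imaging by magnetic resonance force microscopy leads to the deconvolution of a 2-d or 3-d image. Ting, Raich and Hero [1] place an i.i.d. prior on the voxels, the Laplacian and atom at zero (LAZE) prior, and take Bayes-optimal reconstruction as their goal. Convolution matrices are too coherent for the usual recovery theorems. They therefore compare estimators numerically on 2-d images over a range of noise levels, and then apply one of them to a 3-d volume. Two questions about the optimal estimator lie behind such a study. Does its error grow gradually with the noise? Is its behavior in 2-d a guide to its behavior in 3-d?

For dense random system matrices the first answer can be no. Jumps were predicted by the replica method [2], and the predictions were later proved [3], [4]. In very sparse regression the jump is all-or-nothing [5]. In these models, each unknown interacts with a number of others that grows with the problem size. Jumps also occur for priors with long-range dependence [6].

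Less is known when the interactions have a fixed range. On amenable graphs, local estimators are optimal for almost every amount of added side information [7]. This leaves out exactly the values at which a jump could occur. Phase transitions have been proved for lattice inference problems [8], [9], but they concern long-range recovery and not a discontinuity of the local error.

In statistical physics, random fields round first-order transitions for $d\le2$ [10], [11], while the random field Ising model keeps its transition for $d\ge3$ [12], [13]. The short proof in [13] uses the spin-flip symmetry. Deconvolution has no such symmetry: one phase is a single image, and the other is a multitude of unrelated images that fit the data.

This paper makes three contributions, all for i.i.d. voxels, a finitely supported psf and AWGN.

1. For $d\le2$ and any prior of finite variance, the MMSE is continuous and is approached by sliding windows at every noise level. This covers the LAZE prior and i.i.d. binary images.
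2. For $d\ge3$, a Gaussian blur and a finite, non-sparse prior are constructed for which the error has an all-or-nothing jump. To my knowledge, this is the first proof of such a jump in a translation-invariant inference problem with an i.i.d. prior and fixed range.
3. For the same example on suitable finite images of side $n$, the transition is shown to have width $O(n^{-5/4})$.

The first result adapts the idea of Aizenman and Wehr [11]. The other two use coarse-graining of contours, due to Chalker [14] and to Fisher, Fröhlich and Spencer [15], together with the idea from [13] of applying it to the free energy. The new step replaces symmetry by entropy inequalities at two neighboring noise levels.

Section II formulates the problem and Section III states the results. The 3-d example is analyzed in Section IV. Section V lists open questions, and the remaining proofs are in the appendices.

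## II. Problem formulation

Let $\theta=(\theta_x)_{x\in\mathbb Z^d}$ be i.i.d. with finite variance. The measurement is

$$y=\mathbf H\theta+\sigma z,\qquad \sigma>0,$$

where $\mathbf H$ is convolution with a nonzero, finitely supported real psf $h$. The $z_x$ are i.i.d. $\mathcal N(0,1)$ and independent of $\theta$. The prior, $h$ and $\sigma$ are known.

Let $\Lambda_L=[-L,L]^d$. To estimate $\theta_0$, the *window estimator* uses $y_{\Lambda_L}$. The *oracular estimator* uses $y$ and all voxels outside $\Lambda_L$. As $L\to\infty$, their information tends to

$$\mathcal G=\sigma(y)\quad\text{and}\quad \mathcal G_{\rm or}=\bigcap_L\sigma(y,\theta_{\Lambda_L^c})$$

respectively. The MMSE is $e(\sigma)=E\,\mathrm{Var}(\theta_0|\mathcal G)$. For a prior with finitely many levels, also define

$$q(\sigma)=1-E\sum_cP(\theta_0=c|\mathcal G)^2 .$$

This is the probability that a posterior sample is wrong at a given voxel. The optimal voxel error probability $P_e$ satisfies $1-\sqrt{1-q}\le P_e\le q$.

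The quantities $e_{\rm or}$ and $q_{\rm or}$ are defined in the same way with $\mathcal G_{\rm or}$. The quantities $e_n$ and $q_n$ refer to circular convolution on $(\mathbb Z/n\mathbb Z)^d$.

## III. Behavior of the optimal estimator

### A. Windows and oracles

**Proposition 1.** *The following hold in every dimension.*

*(a) The functions $e_{\rm or}\le e$ are nondecreasing, $e$ is upper semicontinuous, and $e_{\rm or}$ is lower semicontinuous. All limit points of $e_n$ lie between them. The same holds for $q$.*

*(b) $e=e_{\rm or}$ for almost every $\sigma$.*

*(c) Suppose that the prior has finitely many levels and the transfer function $\hat h$ has no zeros. Then $e(\sigma)=e_{\rm or}(\sigma)$ implies $q(\sigma)=q_{\rm or}(\sigma)$.*

### B. One and two dimensions

**Theorem 1.** *Let $d\le2$. For every prior of finite variance and every nonzero finitely supported psf, $e(\sigma)=e_{\rm or}(\sigma)$ for all $\sigma>0$.*

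*Consequently, $e$ is continuous and $e_n\to e$. The MMSEs of the window and oracular estimators both converge to $e$, uniformly on compact subsets of $(0,\infty)$.*

Proposition 1 and Theorem 1 are proved in Appendix A.

### C. Three or more dimensions

Let $m$ be a multiple of 8. Apply the filter $(2,5,2)/9$ a total of $m$ times along each axis. The result is a discrete Gaussian blur with range $m$ and transfer function

$$\hat h(f)=\prod_{j=1}^d\Big(\frac{5+4\cos f_j}{9}\Big)^m\in[9^{-dm},1].\tag{1}$$

Choose a prime $p\in[10^{dm},2\cdot10^{dm}]$. By Bose's theorem [16], there is a set $\mathcal C$ of $p$ integers in $[0,p^2)$ whose nonzero differences are all distinct. The prior is uniform on $\mathcal C$.

**Theorem 2.** *Let $d\ge3$ and $0<\epsilon<1/2$. For this psf and prior, and all sufficiently large $m$, there is $\sigma_c\in(0,\infty)$ such that*

$$q(\sigma)\le\epsilon\ \text{ for }\sigma<\sigma_c,\qquad q(\sigma)\ge1-\epsilon\ \text{ for }\sigma\ge\sigma_c,\qquad q_{\rm or}(\sigma_c)\le\epsilon .$$

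*Moreover, $e_{\rm or}(\sigma_c)<e(\sigma_c)$, and the MMSE is discontinuous at $\sigma_c$.*

At $\sigma_c$, therefore, every estimator gets almost all voxels wrong. Yet revealing the image outside a box, however large, recovers the central voxel with probability at least $1-\epsilon$. Theorem 2 follows from a statement about finite images.

**Theorem 3.** *In the setting of Theorem 2, let $n=2^Jm/8$ with $J$ sufficiently large. There are $\sigma_0(n)<\sigma_1(n)$, lying in a compact subset of $(0,\infty)$ that does not depend on $n$, such that*

$$q_n(\sigma_0)\le\epsilon,\qquad q_n(\sigma_1)\ge1-\epsilon,\qquad \sigma_1-\sigma_0\le C(d,\epsilon,m)\,n^{-5/4}.$$

**Proof of Theorem 2.** Let $\sigma_c$ be a limit point of $\sigma_0(n)$. By Prop. 1(a), $q_{\rm or}\le\epsilon$ below $\sigma_c$ and $q\ge1-\epsilon$ above it. By semicontinuity, both bounds hold at $\sigma_c$.

Parts (b) and (c) give $q=q_{\rm or}$ almost everywhere, so monotonicity gives $q\le\epsilon$ below $\sigma_c$. Since $q_{\rm or}(\sigma_c)<q(\sigma_c)$, part (c) gives $e_{\rm or}(\sigma_c)<e(\sigma_c)$. Finally, (b) and monotonicity give $e(\sigma)\le e_{\rm or}(\sigma_c)$ for all $\sigma<\sigma_c$. ∎

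## IV. Analysis of the example

The idea is to describe a posterior sample to someone who knows the true image and the noise. An interface between a correct region and a wrong region allows a description shorter than the entropy of the sample. This is possible only if the interface encloses unusually favorable data. For $d\ge3$, the fluctuations of the data are too small to supply this. The propositions of this section are proved in Appendix B.

### A. Notation

Work on the torus of side $n=2^Jb$, where $b=m/8$. It has $M=n^d$ voxels. Distances are in the sup norm. Shannon entropy is denoted by Ent and differential entropy by ent.

Constants $C,c>0$ depend only on $d$. The symbol $o(1)$ denotes a quantity that tends to 0 as $m\to\infty$, uniformly in $J\ge J_0(m)$ and in the parameter $t\in[-1,1]$ defined below. Set

$$\mathbf A=\mathbf H/\sigma,\qquad \mathbf K=\mathbf A^2,\qquad \nu=\mathbf A^{-1}z,\qquad u=\mathbf H^{-1}y=\theta+\nu .$$

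The Gaussian field $\nu$ has precision matrix $\mathbf K$, so it is Markov with range $2m$. Parametrize the noise level by

$$t=\mathrm{ent}(\nu)/M-\log p=\log\sigma+\text{const}.$$

The constant converges as $n\to\infty$. For $|t|\le1$, (1) gives $\sigma\to\infty$ and $\mathrm{Var}(\nu_0)^{1/2}=o(p^2)$.

Let $\theta'$ be a posterior sample, and put $z'=z+\mathbf A(\theta-\theta')$. The pairs $\omega=(\theta,z)$ and $\omega'=(\theta',z')$ are exchangeable. The *error set* is $X=\{x:\theta'_x\ne\theta_x\}$. Write

$$q(t)=E|X|/M,\qquad s(t)=\mathrm{Ent}(\theta|y)/M=\mathrm{Ent}(\theta'|\omega)/M .$$

### B. Preliminary estimates

**Definition 1.** Tile the torus with *blocks* of side $b$. For a set $V$ of voxels, let

$$\iota(V)=\sum_Q\min(|Q\cap V|,|Q\setminus V|),$$

where $Q$ runs over all cubes made of $2^d$ blocks. Let $\lambda(V)$ count the axis-parallel lines that meet both $V$ and $V^c$. The *entropy deficit* of $V$ is

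$$\tau(V)=|V|(t+\log p)-\mathrm{ent}(\nu_V|\nu_{V^c}).$$

The deficit does not depend on $t$. It plays the role of a surface tension.

**Proposition 2.** *(a) $\tau(V)\ge cm\,\iota(V)-Cm\,\lambda(V)$.*

*(b) $I(\nu_0;\nu_{\{0\}^c})\le Cm$.*

*(c) There is $r_0=r_0(d)$ with the following property. If $\mathrm{dist}(V,W)\ge r_0b$, then $I(\nu_V;\nu_W)$ is at most the number of voxels of $V$ within distance $2m$ of $V^c$.*

**Proposition 3.** *Let $|t|\le1$.*

*(a) $E\,\iota(X)\le CM/m$ and $\mathrm{Ent}(X)=o(M)$.*

*(b) $tq(t)\ge\max(t,0)-o(1)$, and $s'(t)=E\|z-z'\|^2/2M=q(t)+o(1)$.*

*(c) $\mathrm{Ent}(\theta_0|y)\le C+Cqm$ and $I(u_0;u_{\{0\}^c})\le C+C(1-q)m$.*

It suffices to prove Theorem 3 for small $\epsilon$. By (b) and the continuity and monotonicity of $q(t)$, there are $t_0<t_*<t_1$, all $o(1)$, with

$$q(t_0)=\epsilon,\qquad q(t_*)=1/2,\qquad q(t_1)=1-\epsilon .$$

For the rest of this section, $\theta'$ is sampled at level $t_*$.

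### C. The cost of an interface

A *region* is a union of blocks. Its *border* is the set of blocks that share a face with a block on the other side of the region. Let $\bar X$ be the region formed by the blocks in which $X$ has a strict majority.

**Definition 2.** Let $T_t(\omega)=-\log P_t(\theta|y)$, where $y$ is generated from $\omega$ at level $t$. For a set $V$, put

$$\Phi_t(V;\omega)=E[T_t|\omega_V]-ET_t .$$

When $V$ is random, it is substituted after this function has been computed.

**Proposition 4.** *There is an integer $a_0=a_0(d)$ such that the following holds for small $\epsilon$ and large $m$. Let $O$ be a region determined by $X$, with border $\Gamma$. Suppose that $O$ agrees with $\bar X$ within $a_0$ blocks of $\Gamma$, and that $E|X\triangle O|\le m^{-1/6}M$.*

*Then there are regions $V_0,V_1$ determined by $O$, with $|V_0\triangle O^c|+|V_1\triangle O|\le Cb^d|\Gamma|$, such that*

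$$\frac\epsilon3(t_1-t_0)M+cmb^dE|\Gamma|\le E\Phi_{t_0}(V_0;\omega')+E\Phi_{t_1}(V_1;\omega)+C\,\mathrm{Ent}(O).\tag{2}$$

**Proposition 5.** *Let $\pi$ be a finitely valued random variable with entropy $\mathcal H$, arbitrarily dependent on $\omega$. Let $V,V'$ be sets determined by $\pi$, and let $N=E|V\triangle V'|$. Then*

$$\big|E\Phi_t(V;\omega)-E\Phi_t(V';\omega)\big|\le C\big(mN^{0.55}\mathcal H^{0.45}+\mathcal H\big).$$

### D. Proof of Theorem 3

In this subsection, lengths are measured in blocks.

*Step 1: erasing small contours.* Link two border blocks of $\bar X$ if they are within distance $2a_0$. Call the connected components *contours*. Fix a power of two $R\le2^J/16$, and call a contour *small* if its diameter is less than $R$.

Consider the pairs of adjacent blocks on which $\bar X$ changes. Every $2\times2$ square of blocks contains an even number of these pairs, all in one contour. A small contour lifts to $\mathbb Z^d$, so its pairs form the edge boundary of a unique finite set, its *interior*. The interior lies in the bounding box of the contour, and has at most $R$ times as many blocks as the contour.

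Add the interiors of all small contours to $\bar X$ modulo 2, and call the result $O_R$. Its border $\Gamma_R$ is the union of the remaining contours. The $a_0$-neighborhood of a remaining contour is connected, has diameter at least $R$, and meets no small contour. It therefore avoids every interior. Hence $O_R$ agrees with $\bar X$ within distance $a_0$ of $\Gamma_R$.

*Step 2: coarse-graining.* Write $O=O_R$, $\Gamma=\Gamma_R$ and

$$\gamma=\max\big(E|\Gamma|,\ R^{-5/4}2^{Jd}\big).$$

A *$j$-cube* is a dyadic cube of side $2^j$. The expected number of $j$-cubes meeting $\Gamma$ is at most $C\gamma2^{-j}$. For $2^j\le R$, this holds because each block of $\Gamma$ has at least $c2^j$ blocks of $\Gamma$ within distance $2^{j-1}$. For $2^j>R$, it holds because there are only $2^{(J-j)d}\le\gamma R^{5/4}2^{-3j}$ such cubes in all.

Let $O^{(k)}$ be obtained from $O$ by majority vote in $k$-cubes. Apply the discrete $L^1$ Poincaré inequality to single $k$-cubes and to adjacent pairs. It gives

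$$|O^{(k)}\triangle O|\le Cb^d2^k|\Gamma|.$$

It also shows that at most $C|\Gamma|2^{-k(d-1)}\le C|\Gamma|4^{-k}$ of the $k$-cubes have a neighbor with the opposite vote. Each such cube meets $\Gamma$ or is adjacent to one that does.

To encode $O^{(k)}$, give these cubes and their votes, or one bit if there are none. Locate the cubes by descending the dyadic tree, at a constant cost per ancestor. Since $\gamma\ge2^{7J/4}$,

$$\mathrm{Ent}(O^{(k)})\le C+C\gamma\sum_{j\ge k}\min(4^{-k},2^{-j})\le C\gamma2^{-3k/2}.\tag{3}$$

Apply Prop. 5 to consecutive sets in the chain $V_1,O^{(0)},\dots,O^{(J)},\emptyset$. Do the same for $V_0$, using the complements of the $O^{(k)}$. By (3), the right side of (2) is at most

$$Cm\sum_k(b^d\gamma2^k)^{0.55}(\gamma2^{-3k/2})^{0.45}+Cm\,M^{0.55}+C\gamma\le Cmb^{0.55d}\gamma .$$

The series converges, and $0.55d\le d-5/4$ bounds the middle term. This step is where $d\ge3$ is needed.

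Suppose that $E|X\triangle O_R|\le m^{-1/6}M$. Then (2) applies. For large $m$, we have $cb^d>Cb^{0.55d}$, so $\gamma\ne E|\Gamma_R|$. Therefore

$$E|\Gamma_R|\le R^{-5/4}2^{Jd},\qquad t_1-t_0\le Cm\,\epsilon^{-1}R^{-5/4}.\tag{4}$$

*Step 3: induction.* Assume that (4) holds for all powers of two $R'<R$. Prop. 3(a) gives $E|X\triangle\bar X|\le CM/m$ and $E|\Gamma_{R'}|\le C2^{Jd}/m$. Summing the sizes of the erased interiors,

$$E|X\triangle O_R|\le\frac{CM}m+CM\sum_{R'<R}\min\big(R'/m,\ R'^{-1/4}\big)\le Cm^{-1/5}M .$$

For large $m$, this verifies the supposition of Step 2, including the base case $R=1$. Thus (4) holds up to $R=2^J/16$, which proves the theorem. ∎

## V. Summary and future directions

For i.i.d. images of finite variance and finite psfs, the optimal error changes continuously with the noise in 2-d. In 3-d it can jump, even for a Gaussian blur. A 2-d study therefore cannot rule out an abrupt failure in 3-d.

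The example settles existence only. Its number of levels and its signal-to-noise ratio are exponential in $m$. The distinct differences of the levels are essential to the proof: they make the wrong candidates at a voxel behave like a random set. It remains open whether a sparse prior such as LAZE has a jump in 3-d. The exponent $5/4$ in Theorem 3 is not claimed to be optimal.

## Appendix A. Proofs of Section III

### A. The information carried by distant voxels

Let $h$ have range $m$. Put $\Lambda=\Lambda_{L+m}$, $N=|\Lambda|$ and $\theta_{\rm out}=\theta_{\Lambda_L^c}$. Define

$$\ell(\theta,z)=\log\frac{p(y_\Lambda|\theta_{\rm out})}{p(y_\Lambda)},\qquad \xi=\nabla_z\ell=E[z_\Lambda|y_\Lambda]-E[z_\Lambda|y_\Lambda,\theta_{\rm out}].$$

Only $O(L^{d-1})$ observations in $\Lambda$ involve $\theta_{\rm out}$. The Gaussian capacity bound gives

$$0\le E\ell\le I(\theta_{\rm out};y_\Lambda|\theta_{\Lambda_L})=O(L^{d-1}),\tag{5}$$

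uniformly for $\sigma$ in compact sets. Also $Ee^{-\ell}\le1$.

Given $\theta_{\rm out}$, the observations outside $\Lambda$ are irrelevant. By martingale convergence and stationarity, $\xi_x$ is therefore close in $L^4$ to $E[z_x|\mathcal G]-E[z_x|\mathcal G_{\rm or}]$, uniformly over $x$ far from the boundary of $\Lambda$. Let $g(\sigma)$ be the second moment of this limit. The ergodic theorem gives

$$E\|\xi\|^2/N\to g,\qquad \langle z_\Lambda,\xi\rangle/N\to-g\ \text{ in }L^2.\tag{6}$$

If $g=0$, then $e=e_{\rm or}$. To see this, let $\delta_x=E[\theta_x|\mathcal G_{\rm or}]-E[\theta_x|\mathcal G]$, so that $\mathbf H\delta=0$. The field $\delta$ is an $L^2$ limit of centered, stationary, finitely dependent fields. Its spectral measure is thus absolutely continuous. Since $\hat h\ne0$ almost everywhere, $\delta=0$.

### B. Proof of Prop. 1

(a) As $L$ grows, the window errors decrease to $e$ and the oracular errors increase to $e_{\rm or}$. Each involves only finitely many observations, whose joint law with $\theta$ is continuous in $\sigma$ in total variation. Truncating $\theta_0$ shows that each error is continuous in $\sigma$. Each is nondecreasing, because noise can be added. On a large torus the window and oracular problems are unchanged, so they bound $e_n$. The argument for $q$ is the same.

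(b) The I-MMSE formula [17] gives $dE\ell/d(\sigma^{-2})=\sigma^2E\|\xi\|^2/2$. By (5), (6) and Fatou's lemma, $g=0$ almost everywhere.

(c) Here $\mathbf H^{-1}$ has a summable kernel, so $y$ is equivalent to $u=\theta+\nu$. Put $k_x=E\nu_0\nu_x$. Let $\zeta$ be an independent standard normal variable, and set

$$u'=u+\zeta k,\qquad r=u_0-\zeta .$$

The pair $(u',r)$ is equivalent to $(u,\zeta)$. The noise in $r$ is independent of the noise in $u'$.

Let $\mu$ and $\mu_{\rm or}$ be the ordinary and limiting oracular posteriors of $\theta_0$ based on $u'$. The posteriors given $\mathcal G$ and $\mathcal G_{\rm or}$ are their Bayes updates by $r$. If $e=e_{\rm or}$, the updated means agree almost surely. Given $(\mu,\mu_{\rm or})$, the variable $r$ has a positive density, so the means agree for every real $r$.

As a function of $r$, the updated mean is the logarithmic derivative of a Laplace transform that determines the law. Hence $\mu=\mu_{\rm or}$ and $q=q_{\rm or}$. ∎

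### C. Proof of Thm. 1

Suppose that $g>0$. For $d\le2$, (5) and $Ee^{-\ell}\le1$ give a constant $B$ such that $P(\ell\le B\sqrt N)\ge3/4$ for all $L$. Put $k=(B+2)/g$.

For $0\le a\le k/\sqrt N$, the density of $e^az_\Lambda$ relative to $z_\Lambda$ has second moment

$$\big(1-(e^{2a}-1)^2\big)^{-N/2},$$

which is bounded as $N\to\infty$. By (6) and the Cauchy–Schwarz inequality,

$$\frac1N\frac{d}{da}\ell(\theta,e^az)\to-g$$

in $L^1$, uniformly in this range of $a$. Integrating in $a$, for large $L$,

$$P\big(\ell(\theta,e^{k/\sqrt N}z)\le-\sqrt N\big)\ge1/2 .$$

However, $P(\ell(\theta,z)\le-\sqrt N)\le e^{-\sqrt N}$. By the same density bound, the displayed probability tends to 0. This contradiction shows that $g=0$, so $e=e_{\rm or}$. The remaining claims follow from Prop. 1(a) and Dini's theorem. ∎

## Appendix B. Proofs of Section IV

### A. Tools

Let $\pi$ be any finitely valued random variable. Facts (T1)–(T4) are standard [19].

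**(T1)** If $F_a\ge0$ and $EF_a\le1$ for every fixed $a$, then $E\log F_\pi\le\mathrm{Ent}(\pi)$.

**(T2)** For every fixed $a$, let $\zeta_a$ be standard Gaussian and let $\Pi_a$ be an orthogonal projection of rank $r_a$. By (T1) and the $\chi^2$ moment generating function,

$$\big|E(\|\Pi_\pi\zeta_\pi\|^2-r_\pi)\big|\le C\,\mathrm{Ent}(\pi)+C\sqrt{Er_\pi\cdot\mathrm{Ent}(\pi)} .$$

In particular, $E\|\Pi_\pi\zeta_\pi\|^2\le C(Er_\pi+\mathrm{Ent}(\pi))$. By Jensen's inequality, this last bound also holds if each $\zeta_a$ is replaced by a conditional expectation of it.

**(T3)** Let $w(\cdot)$ be $\mathcal F$-measurable weights with total mass $W$. For a discrete variable $\vartheta$,

$$\mathrm{Ent}(\vartheta|\mathcal F)\le E\log W-E\log w(\vartheta).$$

**(T4)** Shearer's inequality, applied to the translates of $V$, gives

$$\mathrm{Ent}(\theta_V|y,\theta_{V^c})\le s|V|,\qquad \mathrm{ent}(u_V)\ge|V|\,\mathrm{ent}(u)/M,\qquad \tau(V)\ge0 .$$

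The last fact is where the prior enters.

**(T5)** Let $g$ be a Gaussian density on $\mathbb R^V$ with precision matrix $\mathbf K_{VV}$ and any mean not depending on $\theta_V$. Then

$$E_{\theta_V}\sum_{\vartheta\in\mathcal C^V:\ \vartheta_x\ne\theta_x\ \forall x}g(\theta_V-\vartheta)\le p^{-|V|}\sum_{v\in\mathbb Z^V}g(v)\le\Big(\frac{1+o(1)}p\Big)^{|V|}.$$

The first inequality holds because differences in $\mathcal C$ are distinct. For the second, sum one coordinate at a time. Each sum is at most an integral plus a maximum, and all conditional variances are at least $\sigma^2\to\infty$.

Let $P_V$ and $\Pi_V$ be the orthogonal projections onto $\mathbf A\mathbb R^V$ and $\mathbf A^{-1}\mathbb R^V$. Let $V^\circ$ be the set of voxels whose $m$-neighborhood lies in $V$. Since $\mathbf A\mathbb R^{V^\circ}\subset\mathbb R^V$,

$$\Pi_V=1_{V^\circ}+\Pi'_V,\tag{7}$$

where $\Pi'_V$ is an orthogonal projection of rank $|V\setminus V^\circ|$.

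### B. Proof of Prop. 2

(a) First consider one cycle of length $n$. Up to a scale factor, which does not affect the deficit, the precision matrix is $\mathbf K_1=\mathbf B^T\mathbf B$. Here $\mathbf B=(\mathbf I+\mathbf S/2)^{2m}$, and $\mathbf S$ is the cyclic shift. Since $n$ is even, $\det\mathbf K_1\le1$. By the Cauchy–Binet formula, the deficit $\tau_1$ on the cycle satisfies

$$\tau_1(V)\ge\log|\det\mathbf B_{V'V}|\qquad\text{whenever }|V'|=|V|.$$

Suppose that $|V|$ is odd. As in [18], this minor is a sum over families of nonintersecting paths from $V$ to $V'$. Each path has $2m$ steps, and each move to the right has weight $1/2$. All signs are positive, because a cyclic permutation of odd length is even.

Partition the cycle into intervals $W$ of length $2b$. Obtain $V'$ by packing the points of $V$ to the right within each interval. This takes $k$ moves, where $k$ counts the pairs consisting of a point and a vacancy to its right in the same interval.

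Exchange the $i$th point from the right with the $j$th vacancy from the left, if needed, in round $i+j-1$. This is a valid schedule with at most $2b$ rounds, and the exchanges within a round are disjoint. Each round can be given $2m/2b=8$ steps, and each exchange can occur at any of them. The minor is therefore at least $(8/2)^k$. Combining this with the reflected bound gives

$$\tau_1(V)\ge\log2\sum_W|W\cap V|\,|W\setminus V|.\tag{8}$$

If $|V|$ is even and $V$ is neither empty nor full, remove one point. This changes each side by at most $Cm$. If $V$ is empty or full, both sides vanish.

In $d$ dimensions, order the lines parallel to one axis. Since $\mathbf K$ is a tensor product, $\nu$ on a line $\ell$, given the earlier lines, has precision matrix proportional to $\mathbf K_1$. Let $n\,e_\ell$ be its conditional entropy. By the chain rule, dropping the conditioning on later lines,

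$$\mathrm{ent}(\nu_V|\nu_{V^c})\le\sum_\ell\big(|V\cap\ell|\,e_\ell-\tau_1(V\cap\ell)\big).$$

Averaging over translates of the order replaces $e_\ell$ by $t+\log p$. Thus $\tau(V)\ge\sum_\ell\tau_1(V\cap\ell)$.

For a cube $Q$ of side $2b$, the Efron–Stein inequality gives

$$\min(|Q\cap V|,|Q\setminus V|)\le\frac1b\sum_W|W\cap V|\,|W\setminus V|,$$

where $W$ runs over the axis-parallel segments that cross $Q$. Sum over $Q$ and use (8) in each direction.

(b) The mutual information equals $\frac12\log\big(\mathbf K_{00}(\mathbf K^{-1})_{00}\big)\le dm\log9$.

(c) The function $\hat h^{-2}$ is analytic and bounded by $e^{Cm}$ in the strip $|\mathrm{Im}f_j|\le1/2$. Hence $|E\nu_0\nu_x|\le\sigma^2e^{Cm-c|x|}$. Also $\mathbf K^{-1}\succeq\sigma^2\mathbf I$. For large $r_0$, all canonical correlations between $\nu_V$ and $\nu_W$ are therefore at most $1/2$. By the Markov property, the number of nonzero ones is at most the stated number of voxels. Each contributes at most $\frac12\log\frac43$. ∎

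### C. Proof of Prop. 3

(a), (b) Since $\theta_0\in[0,p^2)$ and $\mathrm{Var}(\nu_0)^{1/2}=o(p^2)$, we have $\mathrm{ent}(u_0)\le2\log p+o(1)$. Therefore

$$s=t+2\log p-\mathrm{ent}(u)/M\ge\max(t,0)-o(1)\ge tq-o(1).\tag{9}$$

Fix $|\kappa|\le1$. Given $(\omega,X)$, apply (T3) to $\theta'$. As the weight, use the Gaussian density in $v=(\theta-\theta')_X$ that is proportional to

$$\exp\big(-\|P_X(z+\mathbf Av-\kappa z)\|^2/2\big).$$

By (T1) and (T5), $E\log W\le\mathrm{Ent}(X)-qM\log p+o(M)$. Moreover,

$$-\log w=|X|(t+\log p)-\tau(X)+\tfrac12\big(\|P_X(z'-\kappa z)\|^2-|X|\big).$$

Use (T2), (9) and $\mathrm{Ent}(X)\le M\log2$ to obtain

$$(s-tq)M+E\tau(X)+\kappa E\langle P_Xz,P_Xz'\rangle\le C\sqrt{M\,\mathrm{Ent}(X)}+\kappa^2M/2+o(M).\tag{10}$$

With $\kappa=0$, this gives $E\tau(X)\le CM$. Since $\lambda(X)\le dM/n$, Prop. 2(a) gives $E\iota(X)\le CM/m$. Now $X$ is determined by $\bar X$, which takes $M/b^d$ bits, and by $X\triangle\bar X$, which has expected size $o(M)$. So $\mathrm{Ent}(X)=o(M)$.

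Returning to (10), the choice $\kappa=0$ gives $s\le tq+o(1)$. With (9), this is the first claim of (b). Small $\kappa$ of either sign gives $E\langle P_Xz,P_Xz'\rangle=o(M)$. Since $z-z'$ lies in the range of $P_X$, (T2) gives $E\|z-z'\|^2=2qM+o(M)$. The identity for $s'$ is the I-MMSE formula.

(c) The first bound is Fano's inequality with the estimate $\theta'_0$.

For the second, let $\varphi$ be the conditional density of $\nu_0$ given $u_{\{0\}^c}$. It is a mixture of Gaussian densities with variance at least $\sigma^2$, and $(\varphi,\nu_0)$ is independent of $\theta_0$. The conditional density of $u_0$, at its observed value, is $(\varphi(\nu_0)+F)/p$, where

$$F=\sum_{c\in\mathcal C\setminus\{\theta_0\}}\varphi(\nu_0+\theta_0-c).$$

As in (T5), $EF\le2/p$, and $\varphi(\nu_0)+F\le2$ always.

The event $\varphi(\nu_0)>F$ says that the posterior probability of the true value exceeds $1/2$. It has probability at most $2(1-q)$. Off this event, $\log\big(p(\varphi(\nu_0)+F)\big)\le2pF$. Hence

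$$\mathrm{ent}(u_0|u_{\{0\}^c})\ge2\log p-4-2(1-q)\log(2p).$$

Subtract this from $\mathrm{ent}(u_0)\le2\log p+o(1)$. ∎

### D. Proof of Prop. 4

*Step 1: decomposition.* Let $\rho(x)$ be the distance, in blocks, from the block of $x$ to $\Gamma$. Fix an integer $r\ge\max(r_0,16)+1$. Let $a=(j+1)(r+1)$, where the nonrandom integer $j\ge0$ is chosen in Step 5. Define

$$Z=\{\rho\le a\},\qquad Z_1=\{a-r<\rho\le a\},\qquad U=O\setminus Z,\qquad D=O^c\setminus Z,$$

$$B=Z_1\setminus O,\qquad Y=(X\cap Z)\setminus B,\qquad \mu=|(X\triangle O)\cap Z_1|.$$

Thus $U$ is mostly wrong, $D$ is mostly correct, and $\mathrm{dist}(Y\cup U,D)>2m$. Let $V_1=U$, and let $V_0$ be the $m$-neighborhood of $D$. Put

$$\mathcal E=(1+\epsilon m)E|Z|+mE\mu+\mathrm{Ent}(O).$$

In Steps 1–4, the constants multiplying $\mathcal E$ do not depend on $a$.

Let $\pi=(O,X\cap Z,(\theta-\theta')_B)$. Then $\mathrm{Ent}(\pi)\le C\mathcal E$, and $(\omega,\pi)$ determines $\theta'$ on $Z\setminus Y$. So, writing $s=s(t_*)$,

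$$sM\le C\mathcal E+\mathrm{Ent}(\theta'_{U\cup Y}|\omega,\pi)+\mathrm{Ent}(\theta'_D|\omega,\pi,\theta'_{D^c}).\tag{11}$$

Since $a$ will be bounded, Prop. 3(a) gives $E|Z|=o(M)$. Hence $E|U|$ and $E|D|$ are both $M/2+o(M)$.

Let $X_1=X\cap(U^\circ)^\circ$. The range of $P_{X_1}$ lies in $\mathbb R^{U^\circ}$. Off $U^\circ$, the vector $z-z'$ therefore equals $(P_X-P_{X_1})(z-z')$. This projection is determined by $X$ and has expected rank $o(M)$. By (T2) and Prop. 3,

$$E\|(z-z')_{(U^\circ)^c}\|^2=o(M),\qquad E\|(z-z')_{U^\circ}\|^2=M+o(M).\tag{12}$$

*Step 2: the correct region, compared with level $t_0$.* Put $\eta_0=t_*-t_0$ and

$$G(V;\omega)=-\log P_{t_0}(\theta_V|y,\theta_{V^c})=\log\sum_\vartheta\exp\Big(\frac{\|z\|^2-\|z+e^{\eta_0}\mathbf A(\theta-\vartheta)\|^2}{2}\Big).\tag{13}$$

The sum is over $\mathcal C$-valued images that equal $\theta$ off $V$, and $\mathbf A$ is taken at level $t_*$.

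Let $\theta''$ be a conditionally independent copy of $\theta'$ given $(\omega,\pi,\theta'_{D^c})$, and let $z''$ be its noise. The last term of (11) equals $\mathrm{Ent}(\theta''_D|\omega,\theta')$. Apply (T3) with the summands of $G(D;\omega')$ as weights. Since $z'$ and $z''$ are exchangeable,

$$-E\log w=\tfrac12(e^{2\eta_0}-e^{\eta_0})E\|z''-z'\|^2 .$$

The vector $z''-z'$ is supported on $V_0$, which is disjoint from $U$. So (12) bounds this expression by $\eta_0\,o(M)$.

Let $D'$ be the set of voxels at distance more than $2m$ from $D$, and let $L=(D\cup D')^c\subset Z$. The sum (13) factorizes over $D$ and $D'$, so

$$G(D)+G(D')\le T_{t_0}.$$

For fixed $D$, the term $G(D)$ is a function of $\omega_{V_0}$, and $G(D')$ is independent of $\omega_{V_0}$. Taking conditional expectations gives

$$G(D;\omega)\le\Phi_{t_0}(V_0;\omega)+\mathrm{Ent}_{t_0}(\theta_{D\cup L}|y)\le\Phi_{t_0}(V_0;\omega)+s(t_0)|D|+C(1+\epsilon m)|Z|.$$

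The second inequality uses Prop. 3(c) on $L$, the Markov property, and (T4). This bound holds for every $D$ and $\omega$, so it can be applied to the random $D$ and to $\omega'$.

By Prop. 3(b), $s(t_0)\le s-\eta_0(\epsilon-o(1))$. Therefore

$$\mathrm{Ent}(\theta'_D|\omega,\pi,\theta'_{D^c})\le sE|D|-\tfrac\epsilon3\eta_0M+E\Phi_{t_0}(V_0;\omega')+C\mathcal E.\tag{14}$$

*Step 3: the wrong region, compared with level $t_1$.* Put $\eta_1=t_1-t_*$ and $\alpha=e^{-\eta_1}$. Let $\omega^f$ be an independent copy of $\omega$. Let $\omega^*$ equal $\omega$ on $U$ and $\omega^f$ elsewhere. Let $u^*$ be generated from $\omega^*$ at level $t_1$.

Given $(\omega,\pi,\omega^f)$, apply (T3) with the weights

$$w=P_{t_1}(\theta'_U|u^*_U)\;g(\nu'_Y|\nu'_{Y^c}),\qquad \theta'_x\ne\theta_x\ \text{for all }x\in Y .$$

Here $\nu'=\nu+\theta-\theta'$, and $g$ is the conditional density of $\nu_Y$ at level $t_*$. By the Markov property, $g$ does not involve $\theta'_D$.

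For a fixed value of $\pi$, the variables $\theta_Y$ enter only through $(\theta-\theta')_Y$. So (T5) gives $EW\le(2/p)^{|Y|}$. Moreover,

$$-\log g=|Y|(t_*+\log p)-\tau(Y)+\tfrac12(\|P_Yz'\|^2-|Y|).$$

By (T1) and (T2),

$$\mathrm{Ent}(\theta'_{U\cup Y}|\omega,\pi)\le-E\log P_{t_1}(\theta'_U|u_U^*)-E\tau(Y)+C\mathcal E.\tag{15}$$

Next replace $\theta'_U$ by $\theta_U$. Bayes' rule gives

$$\log\frac{P_{t_1}(\theta_U|u^*_U)}{P_{t_1}(\theta'_U|u^*_U)}=\tfrac12\Big(\|\Pi_U(z^*+\alpha(z'-z))\|^2-\|\Pi_Uz^*\|^2\Big).$$

Split $\Pi_U$ by (7). By (T2), the part from $\Pi'_U$ has expectation at most $C\mathcal E$. On $U^\circ$ we have $z^*=z$, so the other part is

$$\tfrac\alpha2\big(\|z'_{U^\circ}\|^2-\|z_{U^\circ}\|^2\big)-\tfrac{\alpha(1-\alpha)}2\|(z-z')_{U^\circ}\|^2 .$$

The first term has mean zero, because $U$ is unchanged when $\omega$ and $\omega'$ are exchanged. By (12), the second contributes $-\eta_1(1/2-o(1))M$.

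It remains to bound $-E\log P_{t_1}(\theta_U|u^*_U)$. For the rest of this step, all densities and entropies are at level $t_1$. Let $F(V;\omega)=\log p(u_V)$. Then

$$-\log P(\theta_V|u_V)=F(V)+|V|(t_1+2\log p)+\tau(V^c)+\tfrac12(\|\Pi_Vz\|^2-|V|).\tag{16}$$

The product of the marginal densities of $u_U$ and $u_{U^c}$ is a density. So (T1) gives

$$EF(U;\omega^*)\le EF(\text{all};\omega^*)-EF(U^c;\omega^*)+C\mathcal E.$$

Three estimates bound the right side.

First, (16) with $V$ the whole torus gives

$$EF(\text{all};\omega^*)=-\mathrm{ent}(u)+E\Phi_{t_1}(U;\omega)-\tfrac12E(\|z_U\|^2-|U|).$$

By (7) and (T2), the last term cancels the last term of (16) for $V=U$, up to $C\mathcal E$.

Second, let $V=U^c$. The function $F(V)+\|\Pi_Vz\|^2/2$ is convex in $z$. The gradient of $F(V)$ at $\omega^f$ is $-\Pi_V\hat z$, where $\hat z=E[z^f|u^f_V]$ is computed with $V$ fixed. The difference $\delta=z^*-z^f$ vanishes on $V$, so $\Pi_V\delta=\Pi'_V\delta$. Hence

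$$F(V;\omega^*)\ge F(V;\omega^f)-\tfrac12\|\Pi_V'\hat z\|^2-\|\Pi_V'\delta\|^2 .$$

By (T2), $EF(U^c;\omega^*)\ge-E\,\mathrm{ent}(u_{U^c})-C\mathcal E$. Here the entropy is computed for each fixed set and then averaged over $U$.

Third, fix $U$ and split $U^c$ into the voxels within distance $r_0b$ of $U$ and the rest. Apply Prop. 3(c) to the former, and data processing with Prop. 2(c) to the latter. This gives $I(u_U;u_{U^c})\le C(1+\epsilon m)|Z|$. By (T4) and the identity in (9),

$$\mathrm{ent}(u)-\mathrm{ent}(u_{U^c})\ge|U|\big(t_1+2\log p-s(t_1)\big)-C(1+\epsilon m)|Z|.$$

Together with (16), these estimates give

$$-E\log P_{t_1}(\theta_U|u^*_U)\le s(t_1)E|U|+E\tau(U^c)+E\Phi_{t_1}(U;\omega)+C\mathcal E.$$

By Prop. 3(b), $s(t_1)\le s+\eta_1(1-\epsilon+o(1))$. Thus (15) becomes

$$\mathrm{Ent}(\theta'_{U\cup Y}|\omega,\pi)\le sE|U|-\tfrac\epsilon3\eta_1M-E[\tau(Y)-\tau(U^c)]+E\Phi_{t_1}(V_1;\omega)+C\mathcal E.\tag{17}$$

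*Step 4: the gain at the interface.* The chain rule gives

$$\tau(Y)-\tau(U^c)=\tau(Y\cup U)-I(\nu_U;\nu_{(Y\cup U)^c}).$$

The voxels of $(Y\cup U)^c$ within distance $r_0b$ of $U$ are counted by $\mu$. By Prop. 2(b) and (c), the mutual information is at most $C|Z|+Cm\mu$.

Every line counted by $\lambda(Y\cup U)$ passes through a block of $Z$. So $m\lambda(Y\cup U)\le C|Z|$.

Define

$$S_j=b^dE|\Gamma|+E\big|(X\triangle O)\cap\{\rho\le j(r+1)\}\big| .$$

On $\{\rho\le a-r\}$, the set $Y\cup U$ agrees with $X$, and $O$ agrees with $\bar X$. Each block there is contained in a cube $Q$ whose term in $\iota$ is at least the size of the block's minority. A cube containing two blocks with opposite majorities contributes at least $b^d/2$. Using the blocks with $\rho\le a-r-1=j(r+1)$, we get $E\iota(Y\cup U)\ge cS_j$. Also $E\mu\le S_{j+1}-S_j$.

Insert (14) and (17) into (11). Use Prop. 2(a) and $s(|U|+|D|)\le sM$. The result is

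$$\begin{aligned}\tfrac\epsilon3(t_1-t_0)M+c_1mS_j\le{}&E\Phi_{t_0}(V_0;\omega')+E\Phi_{t_1}(V_1;\omega)\\&+C_1\big[m(S_{j+1}-S_j)+(1+\epsilon m)E|Z|+\mathrm{Ent}(O)\big],\end{aligned}$$

where $c_1$ and $C_1$ do not depend on $j$.

*Step 5: choice of the width.* We have $S_j\le C(j+1)^dS_0$, so this sequence cannot keep growing geometrically. Hence there is $j\le j_0(d)$ with

$$C_1(S_{j+1}-S_j)\le c_1S_j/2 .$$

Use this $j$, and set $a_0=(j_0+1)(r+1)$. Then $E|Z|\le Cb^dE|\Gamma|\le CS_j$. For small $\epsilon$ and large $m$, the term $C_1(1+\epsilon m)E|Z|$ is at most $c_1mS_j/4$. This proves (2). ∎

### E. Proof of Prop. 5

By passing through $V\cap V'$, we may assume that $V'\subset V$. Condition on $(\pi,\omega_{V'})$. The relative entropy of the law of $\omega_{V\setminus V'}$, with respect to the product law, has mean at most $I(\pi;\omega)\le\mathcal H$.

Marton's inequality [19, Ch. 8] states that a law on $k$ coordinates, at relative entropy $\mathcal K$ from a product law, can be coupled to it with expected Hamming distance at most $\sqrt{k\mathcal K/2}$.

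It therefore gives $\omega^1$ and $\omega^2$ with the following laws, jointly with $\pi$. The first equals $\omega$ on $V$ and is resampled elsewhere. The second equals $\omega$ on $V'$ and is resampled elsewhere. They differ only on a set $W\subset V\setminus V'$ with

$$E|W|\le\min(N,\sqrt{N\mathcal H})\le N^{0.55}\mathcal H^{0.45}.$$

The quantity to be bounded is $|ET_t(\omega^1)-ET_t(\omega^2)|$.

The binary entropy of $x$ is at most $Cx^{0.9}$. By Hölder's inequality,

$$\mathrm{Ent}(W|\pi)\le CN^{0.1}(E|W|)^{0.9}\le CN^{0.55}\mathcal H^{0.45}.$$

Given $(\pi,W)$, each $\omega^i$ has mean relative entropy at most $\mathcal H'=\mathcal H+\mathrm{Ent}(W|\pi)$ with respect to the product law.

Let $G$ be as in (13), now at level $t$. Then

$$T_t=-\log P_t(\theta_W|y)+G(W^c),\qquad G(W^c)\le T_t .$$

The function $G(W^c)$ does not depend on $\theta_W$. It is convex in $z$, with gradient $\psi=z-E[z|y,\theta_W]$. Consequently,

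$$T_t(\omega^1)-T_t(\omega^2)\le-\log P_t(\theta_W|y)\big|_{\omega^1}+\tfrac12\|\psi_W(\omega^1)\|^2+\|z^1_W\|^2+\|z^2_W\|^2 .$$

For fixed $W$ under the product law, $E[1/P_t(\theta_W|y)]\le p^{|W|}$. By Jensen's inequality, each squared norm satisfies $E\exp(c\|\cdot\|^2)\le e^{|W|}$. The Donsker–Varadhan inequality now bounds the expectation of the right side by $C(E|W|\log p+\mathcal H')$.

The same argument applies with the indices exchanged. Since $\log p\le Cm$, the proposition follows. ∎
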